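\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bind}{\mathbin{\triangleright}}
\newcommand{\argmax}{\operatorname{argmax}}
\newcommand{\rc}{\mathrm{rc}}

\begin{document}

\title{Side effects for game theory: a converse to Nash's theorem for commutative affine monads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which commutative affine monads can replace probability in Nash's existence theorem. Outcomes are computations that end in a win or a loss, compared by a likelihood order, and in an equilibrium each player's computation returns only best moves. After identifying computations that the order cannot distinguish, every finite game has an equilibrium iff some elementary extension of the monad is a quotient of probability over a real closed field. Equivalently, the monad consists of the distributions over a semiring whose natural order is total and has the intermediate value property. For these monads, Nash's theorem therefore implies every positive first-order theorem of finite probability.

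The main technical step lifts such a semiring to a real closed field, although it may have zero divisors and no cancellation. As consequences we list the finite examples, and show that possibility theory over a t-norm satisfies Nash's theorem exactly when the t-norm is continuous.
\end{abstract}

\section{Introduction}

This paper determines which commutative affine monads can replace probability in Nash's existence theorem \cite{nash}. A strategy is a computation that returns a move, and an outcome is a computation that returns a win or a loss. Outcomes are compared by a preorder which respects substitution and is reversed by negation. An equilibrium is a profile in which every strategy returns only best moves. We assume no numerical representation, and no continuity or independence axiom.

Our main result is theorem \ref{main}. Once indistinguishable computations have been identified, the following are equivalent:
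\begin{itemize}
\item Every finite game has an equilibrium
\item The monad consists of the distributions over a semiring whose natural order is total and satisfies the intermediate value theorem for polynomials
\item Some elementary extension of the monad is a quotient of the probability monad of a real closed field
\item The monad satisfies every negation-free first-order sentence that holds for ordinary probability
\end{itemize}
Nondeterministic, tropical and fuzzy strategies all satisfy these conditions. They arise from probabilities, possibly infinitesimal, by forgetting information. The theorem says that, up to elementary extension, this is the only way to obtain an existence theorem.

The question comes from Hedges \cite{hedges}, who introduced pregames and, following Pavlovic \cite{pavlovic}, proposed varying the side effects available to the players. Pregames developed into open games \cite{ghwz}, and these have been extended to probabilistic strategies \cite{gkln} and to general monoidal categories \cite{bhz}. Such constructions say what an equilibrium is, and leave open whether one exists. The existence theorem of \cite{hedges-nash} generalises the players' goals while keeping convex sets of strategies. Nondeterminism in sequential games is studied in \cite{bhz-nondet}.

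Existence has also been studied for particular substitutes for probability, with various definitions of equilibrium. These include possibility measures \cite{bfs,hm,radul} and tropical weights \cite{agm}. In the converse direction, the closest work is on the algebraic universality of equilibria \cite{bubelis,levy,vv}, which encodes polynomial equations as games. It explains why a \emph{field} of probabilities should be real closed, and our theorem \ref{ivt} adapts its matching pennies gadgets. We know of no earlier classification that starts from a monad.

The difficulty is that a monad supplies no field, and the weights which we extract from it usually do not embed in one. Their extraction follows the theory of bisymmetric means and modes \cite{aczel,modes}. We then have to present them as a \emph{quotient} of the bounded nonnegative part of a real closed field. For integral domains the relevant theory is that of real closed rings \cite{cd}. Without cancellation, lifting can fail even for totally ordered commutative monoids \cite{ekmmw}. We show that the intermediate value property removes the obstructions. The proof treats a semiring as a multiplicative monoid lying over a ring, an idea taken from logarithmic geometry \cite{kato}, and extends the two parts together.

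Our equilibrium condition is the monadic form of selection equilibrium \cite{howwz}, and is analogous to Crawford's equilibrium in beliefs \cite{crawford}. One can ask only that no player gains by deviating before her computation is run. For that weaker notion, with a total order, we obtain a classification under the independence axiom and a necessary condition without it.

\paragraph{Outline}

Section \ref{games} defines effects and their games. Section \ref{representation} recovers a semiring of weights from the existence of equilibria. Section \ref{lifting} lifts this semiring to a real closed field, and section \ref{classification} deduces the main theorem. Section \ref{relationship} applies it to probabilistic and possibilistic strategies, and section \ref{future} lists some open questions.

\paragraph{Conventions}

Monads are considered only on nonempty finite sets, and the same goes for their morphisms and quotients. The unit is $\eta$, and $\sigma \bind k$ is the result of binding $\sigma \in TY$ to $k : Y \to TZ$. Semirings are commutative and have $0 \neq 1$. Rings are commutative and may be zero. We write $n$ for $1 + \cdots + 1$, which may equal $1$.

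Besides Nash's theorem and elementary facts about ordered fields, we use the following standard model theory \cite{ck}: all real closed fields are elementarily equivalent; every structure has a $\kappa^+$-saturated elementary extension; the downward L\"owenheim--Skolem and elementary chain theorems hold; and surjective homomorphisms preserve positive sentences.

\section{Games over an effect}\label{games}

A monad $T$ is \emph{affine} if $\sigma \bind \lambda y . t = t$, and \emph{commutative} if
\[ \sigma \bind \lambda y . (\tau \bind \lambda z . k (y, z)) = \tau \bind \lambda z . (\sigma \bind \lambda y . k (y, z)) \]
Thus unused computations can be discarded, and independent computations can be run in either order. We write $\sigma \otimes \tau \in T (Y \times Z)$ for the computation that runs both.

Let $A = T \{ 0, 1 \}$, and abbreviate $\eta 0$ and $\eta 1$ to $0$ and $1$. We think of $p \in A$ as a coin, and of $1$ as a win. Write $x +_p y$ for the computation that runs $p$, and continues with $x$ on $1$ and with $y$ on $0$. Put
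\[ \bar p = 0 +_p 1 \qquad\qquad p q = q +_p 0 \]
Negation is an involution, and multiplication makes $A$ a commutative monoid.

\begin{definition}
An \emph{effect} is a commutative affine monad $T$ with a preorder on $A$ such that:
\begin{itemize}
\item $0 \leq 1$ and $1 \not\leq 0$
\item If $k, k' : Y \to A$ and $k \leq k'$ pointwise, then $\sigma \bind k \leq \sigma \bind k'$
\item If $p \leq q$ then $\bar q \leq \bar p$
\end{itemize}
It is \emph{reduced} if the preorder is antisymmetric and each $\sigma \in TY$ is determined by the values $\sigma \bind \chi$ for $\chi : Y \to \{ 0, 1 \}$.
\end{definition}

The second axiom gives $0 \leq p \leq 1$ and $pq \leq q$.

\begin{definition}
A \emph{finite game} over $T$ consists of nonempty finite sets $Y_1, \ldots, Y_n$ of moves and outcome functions $u_i : \prod_j Y_j \to A$. A profile of strategies $\sigma_i \in T Y_i$ gives player $i$ the \emph{continuation}
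\[ k_i y = \Big( \bigotimes_{j \neq i} \sigma_j \Big) \bind \lambda y_{-i} . u_i (y, y_{-i}) \]
The profile is an \emph{equilibrium} if, for each $i$, the set
\[ \argmax k_i = \{ y \mid k_i y' \leq k_i y \text{ for all } y' \} \]
is nonempty and $\sigma_i$ lies in the image of $T (\argmax k_i) \to T Y_i$.
\end{definition}

This is the simultaneous game of \cite[section 4]{hedges}, with Kleisli morphisms in place of functions and the condition $\sigma \in \varepsilon k$ lifted to $\sigma \in T (\varepsilon k)$.

It is enough to study reduced effects. Identify $\sigma$ and $\tau$ when $\sigma \bind \chi$ and $\tau \bind \chi$ are equivalent in the preorder for all $\chi : Y \to \{ 0, 1 \}$. For any $k : Y \to A$ we can run all the coins $ky$ in advance:
\[ \sigma \bind k = \Big( \bigotimes_y k y \Big) \bind \lambda \chi . (\sigma \bind \chi) \]
So identified computations give equivalent results against every $k$, and the identification is a congruence. On $A$ it is equivalence in the preorder, by the third axiom. The quotient is a reduced effect, and a game has an equilibrium iff its image over the quotient does.

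\begin{definition}
For a semiring $S$, the monad $D_S$ is given by
\[ D_S Y = \Big\{ w : Y \to S \;\Big|\; \sum_y w y = 1 \Big\} \qquad (w \bind k) z = \sum_y w y \cdot k y z \]
with point masses as units. For an ordered field $K$ we write $D_K$ for $D_{K_{\geq 0}}$.
\end{definition}

The \emph{natural preorder} of $S$ has $x \leq y$ iff $x + z = y$ for some $z$. When it is antisymmetric, $D_S$ is a reduced effect with $p \leq q$ iff $p(1) \leq q(1)$ and $p(0) \geq q(0)$.

\begin{definition}
A semiring $S$ is \emph{Bolzano} if its natural preorder is a total order and, for all $f, g \in S[X]$ with $f(0) \leq g(0)$ and $f(1) \geq g(1)$, there is $p \leq 1$ with $f(p) = g(p)$. It is \emph{bounded} if every element is at most some integer.
\end{definition}

Examples are $\R_{\geq 0}$, the tropical semiring $([0,1], \max, \times)$, the fuzzy semiring $([0,1], \max, \min)$, and the Booleans, whose monad is nonempty nondeterminism. Being Bolzano is expressed by first-order axioms. The elements of a Bolzano semiring that are bounded by integers form a bounded Bolzano semiring with the same monad, which we call its \emph{bounded part}.

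\begin{definition}
We regard a monad as a first-order structure with a sort $TY$ for each $Y$, constants $\eta y$, and operations $\bind : TY \times (TZ)^Y \to TZ$. A sentence is \emph{positive} if it is built from equations using $\wedge$, $\vee$, $\forall$ and $\exists$.
\end{definition}

\section{Representation theorems}\label{representation}

Call a function $A \to A$ a \emph{polynomial} if it is built from constants and the variable using the ternary operation $x +_p y$.

\begin{theorem}\label{ivt}
Let $T$ be a reduced effect over which every finite game with two moves per player has an equilibrium. Then $A$ is totally ordered. If $f$ and $g$ are polynomials with $f0 \leq g0$ and $f1 \geq g1$, then $fp = gp$ for some $p \in A$.
\end{theorem}

\begin{proof}
The one-player game with outcomes $x$ and $y$ has a best move, so $x$ and $y$ are comparable.

By running all occurrences of the variable in advance, and adding unused runs, we can write
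\[ f p = p^{\otimes d} \bind u \qquad\qquad g p = p^{\otimes d} \bind v \]
with $d \geq 1$ and $u, v : \{ 0, 1 \}^d \to A$. Take players $P_j$ and $Q_j$ for $1 \leq j \leq d$, all with moves $0$ and $1$. Let $a_j$ be the move of $P_j$. The outcomes are as follows:
\begin{itemize}
\item $P_j$ receives $1$ if her move differs from that of $Q_j$, and $0$ otherwise
\item $Q_1$ receives $u a$ for playing $1$, and $v a$ for playing $0$
\item For $j \geq 2$, $Q_j$ receives $a_j$ for playing $1$, and $a_1$ for playing $0$
\end{itemize}
In an equilibrium, let $p_j$ be the strategy of $P_j$ and $k_j$ the continuation of $Q_j$. If $k_j 1 > k_j 0$ then $Q_j$ plays the pure strategy $1$, which forces $p_j = 0$. Similarly $k_j 1 < k_j 0$ forces $p_j = 1$.

For $j \geq 2$ we have $k_j 1 = p_j$ and $k_j 0 = p_1$. Both strict inequalities are therefore impossible, and all the $p_j$ equal a single $p$. Now $k_1 1 = fp$ and $k_1 0 = gp$. If $fp > gp$ then $p = 0$, and if $fp < gp$ then $p = 1$. Both contradict the hypotheses.
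\end{proof}

Two instances will be used repeatedly. There is a \emph{fair coin}, meaning an element $h$ with $h = \bar h$. And if $x \leq y$ then $x = py$ for some $p$.

\begin{theorem}\label{embedding}
Let $T$ be a reduced, totally ordered effect with a fair coin $h$. Then there is an injective monad morphism $\Phi : T \to D_S$, where $S$ is a semiring in which $2$ is invertible. Moreover $S$ has a total order for which the operations are monotone, $0$ is least, every element is at most an integer, and $\phi p = (\Phi p)(1)$ is monotone in $p \in A$.
\end{theorem}

\begin{proof}
Write $x \oplus y = x +_h y$. This operation is commutative because $h = \bar h$, and the monad laws give
\[ (x \oplus y) \oplus (z \oplus w) = (x \oplus z) \oplus (y \oplus w) \qquad z (x \oplus y) = zx \oplus zy \qquad x \oplus 0 = hx \]

\paragraph{The semiring}

Let $S$ be the monoid of fractions $x / h^n$ with $x \in A$. Thus $x / h^n = y / h^n$ iff $h^m x = h^m y$ for some $m$. Define $\leq$ in the same way, and put
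\[ x / h^n + y / h^n = (x \oplus y) / h^{n+1} \]
The second law makes addition well defined and distributive, and the third makes $0$ neutral. The first gives
\[ (x \oplus y) \oplus (z \oplus 0) = (x \oplus z) \oplus (y \oplus 0) \]
so $(r + s) + t = (r + t) + s$ in $S$, and addition is associative. Put $\phi x = x / 1$. Then $2 \cdot \phi h = 1$ and $x / h^n \leq 2^n$. The remaining properties of the order are inherited from $A$. That $0 \neq 1$ will follow from injectivity.

\paragraph{The morphism}

For $\sigma \in TY$, the map $k \mapsto \sigma \bind k$ commutes with $\oplus$ and with multiplication by elements of $A$. It therefore extends to an $S$-linear map $S^Y \to S$. Let $\Phi \sigma$ be its vector of coefficients, so that
\[ \phi (\sigma \bind k) = \sum_y (\Phi \sigma) y \cdot \phi (k y) \]
Taking $k = 1$ shows that the coefficients sum to $1$. The coefficient at $y$ is $\phi (\sigma \bind \chi_y)$, where $\chi_y$ is the indicator of $y$. So $\Phi$ preserves units, and the displayed formula shows that it preserves binding.

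\paragraph{Injectivity}

First, the average $m_n k = h^{\otimes n} \bind k$ is invariant under all permutations of the $2^n$ entries of $k$. Indeed
\[ m_{n+1} (k, k') = m_n k \oplus m_n k' = m_n (k \oplus k') \]
By induction, the middle expression allows any permutation within either half. The last allows a transposition between the halves.

Since $T$ is reduced, it suffices to prove that $\Phi$ is injective on $A$. Suppose $x \leq y$ and $\Phi x = \Phi y$. For some $e = h^n$ we have $ex = ey$ and $e \bar x = e \bar y$. This says that $x +_e z = y +_e z$ for $z = 0$ and $z = 1$. The same then holds for all $z \in A$, because
\[ x +_e z = (x +_e 1) +_z (x +_e 0) \]
In particular $y = x +_e y$. Iterating this equation $N$ times expresses $y$ as an average $m_{nN}$ of copies of $x$ and $y$, with a proportion $(1 - 2^{-n})^N$ of copies of $y$. For large $N$ this is at most one half, so symmetry and monotonicity give $y \leq x \oplus y$. In the same way $x = y +_e x$ gives $x \geq x \oplus y$. Hence $x = y$.
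\end{proof}

Addition in $S$ need not be cancellative. The next theorem shows that, in a bounded Bolzano semiring, units can still be compared by subtraction. For an ordered semiring or ring $R$ in which positive integers are invertible, put
\[ U_R = \{ x \in R \mid 1/n \leq x \leq n \text{ for some integer } n \geq 1 \} \]

\begin{theorem}\label{units}
Let $S$ be a bounded Bolzano semiring, and $\alpha : S \to \Lambda$ the map to its ring of formal differences.
\begin{enumerate}
\item If $x \leq y$ then $x = py$ for some $p \leq 1$. Every $x \leq 1$ has an $n$th root which is at most $1$. Positive integers are invertible, and $U_S$ is the group of units.
\item $\Lambda$ is a totally ordered $\Q$-algebra, possibly zero, with nonnegative part $\alpha S$.
\item $\alpha$ restricts to an isomorphism $U_S \to U_\Lambda$. In particular $\alpha x \leq \alpha y$ iff $x + 1 \leq y + 1$.
\end{enumerate}
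\end{theorem}

\begin{proof}
For division and roots, compare the polynomials $yX$ and $X^n$ with the constant $x$. Since $1 \leq n$, division makes $n$ invertible, and then makes every $u \geq 1/n$ invertible. Conversely $u^{-1} \leq n$ implies $u \geq 1/n$.

Every element of $\Lambda$ has the form $\pm \alpha x$, since the natural order is total. If $\alpha x + \alpha y = 0$ then $x + y + z = z$ for some $z$. Hence $z \leq x + z \leq z$ and $\alpha x = 0$. This proves the second claim.

Suppose $u, v \in U_S$ and $u + z = v + z$. Replacing one summand at a time gives $nu + z = nv + z$, and so $u + z/n = v + z/n$ for every $n$. Choose $n$ with $z/n \leq u$ and $z/n \leq v$. Adding suitable elements to both sides, we get $u + u = v + u$ and $u + v = v + v$. Thus $2u = 2v$, and $u = v$. For surjectivity, an element $\lambda \geq 1/n$ has the form $\alpha (1/n + z)$. The last assertion follows because $x + 1$ and $y + 1$ are units.
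\end{proof}

\begin{theorem}\label{weights}
Under the hypotheses of theorem \ref{ivt}, the semiring $S$ constructed in theorem \ref{embedding} is bounded and Bolzano, and $\Phi : T \to D_S$ is an isomorphism.
\end{theorem}

\begin{proof}
If $s \leq t$ in $S$, division in $A$ gives $s = \phi p \cdot t$ for some $p$. Then $t = s + \phi \bar p \cdot t$. So the order of $S$ is its natural order.

Let $f \in S[X]$. For all large $N$ there is a polynomial $f_N$ on $A$ with
\[ \phi (f_N p) = 2^{-N} f (\phi p) \qquad\qquad f_{N+1} = h f_N \]
This holds for constants and for $X$, and passes to products and sums using multiplication and $\oplus$. If $f(0) \leq g(0)$ and $f(1) \geq g(1)$, the same inequalities hold between $f_N$ and $g_N$ for large $N$. Theorem \ref{ivt} then gives $p$ with $f (\phi p) = g (\phi p)$. So $S$ is Bolzano.

It remains to prove surjectivity. Suppose $s + t = 1$ with $s \leq t$, so that $s \leq 1/2 \leq t$. By division $s = \phi (ph)$ for some $p$. The coin $c = ph$ satisfies $\bar c \geq h$. So $\phi \bar c$ and $t$ are units with $s + \phi \bar c = s + t$, and they are equal by theorem \ref{units}. Thus every two-point distribution is in the image.

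For a distribution on more points, let $y$ have the least weight $s$, and let $t \geq s$ be the sum of the other weights. Since $t$ is a unit, these can be divided by $t$. By induction the result is $\Phi \sigma$ for some $\sigma$, and the original distribution is $\Phi (\eta y +_c \sigma)$.
\end{proof}

\section{Lifting theorems}\label{lifting}

For an ordered field $F$, let $O_F$ be the ring of elements bounded in absolute value by an integer, and $O_F^+$ its nonnegative part. The \emph{value} of $x \neq 0$ is the class of $|x|$ in the torsion-free group $\Gamma_F = F_{>0} / U_F$. If two elements have different values, one is infinitesimal relative to the other. We write $F^{\rc}$ for the real closure.

Fix a Bolzano semiring $S_0$. Let $\kappa = |S_0| + \aleph_0$, and let $\mathbb S$ be a $\kappa^+$-saturated elementary extension of $S_0$. Throughout this section $S$ is the bounded part of $\mathbb S$, the map $\alpha : S \to \Lambda$ is as in theorem \ref{units}, and fields have cardinality at most $\kappa$.

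\begin{definition}
A \emph{chart} on an ordered field $F$ is a semiring homomorphism $\psi : O_F^+ \to S$.
\end{definition}

A chart is monotone, and induces a monotone ring homomorphism $\rho : O_F \to \Lambda$ extending $\alpha \psi$. There is a chart on $\Q$, and we will extend it until it covers the bounded part of $S_0$.

By saturation, a system of at most $\kappa$ first-order conditions on unknowns in $\mathbb S$ has a solution if each finite subsystem does. This applies directly to monoid homomorphisms into $\{ s \in S \mid s \leq 1 \}$. It also gives the following test.

\paragraph{The finite test}

Let $L \supseteq F$ be an ordered extension. Suppose that for every finite $Z \subseteq O_L$, the map $\rho$ extends to a homomorphism on a subring of $O_L$ containing $Z$, which sends the nonnegative elements of $Z$ to nonnegative elements. Then $\rho$ extends to a monotone homomorphism $O_L \to \Lambda$. If all the partial extensions send $t$ to $\lambda$, we can require this too.

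To see this, choose an integer $n_x \geq |x|$ for each $x \in O_L$. Represent $\rho x$ as $\alpha z_x - n_x$, with an unknown $z_x \leq 2 n_x + 1$. Each required equation or inequality in $\Lambda$ is a first-order condition on these unknowns, by the last part of theorem \ref{units}. A finite subsystem is solved by putting into $Z$ the elements concerned, their differences, and the elements $n_x \pm x$.

\begin{theorem}\label{gluing}
Let $L$ be an ordered field, $G \subseteq L_{>0}$ a subgroup with $G U_L = L_{>0}$, and $M = G \cap O_L$. Let $\mu : M \to S$ be a homomorphism of multiplicative monoids, and $\rho : O_L \to \Lambda$ a ring homomorphism. Suppose that $\rho U_L \subseteq U_\Lambda$ and that $\alpha \mu = \rho$ on $M$. Then there is a chart on $L$ which extends $\mu$ and induces $\rho$.
\end{theorem}

\begin{proof}
For $u \in U_L$, let $\hat \rho u$ be the unique element of $U_S$ over $\rho u$. If $m \in M \cap U_L$ then $m^{-1} \in M$, so $\mu m$ is a unit and equals $\hat \rho m$. Therefore
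\[ \psi (m u) = \mu m \cdot \hat \rho u \qquad\qquad \psi 0 = 0 \]
is a well defined multiplicative map on $O_L^+$, with $\alpha \psi = \rho$.

If $0 < x \leq y$, then $\psi (1 + x/y)$ and $1 + \psi (x/y)$ are units with the same image in $\Lambda$, so they are equal. Multiplying by $\psi y$ gives $\psi (x + y) = \psi x + \psi y$.
\end{proof}

In particular, when $\Gamma_L = \Gamma_F$ we can take $G = F_{>0}$. A chart then extends from $F$ to $L$ as soon as the finite test is passed. The next theorem handles extensions which add a value.

\begin{theorem}\label{monomial}
Let $\psi$ be a chart on $F$, and $L = F(x)$ an ordered extension with $x > 0$. Suppose that the value of $x$ either has infinite order modulo $\Gamma_F$, or has order $q$ and $x^q \in F$. Let $G = F_{>0} \, x^{\mathbb Z}$. Then every monoid homomorphism
\[ \mu : \{ g \in G \mid g \leq 1 \} \to \{ s \in S \mid s \leq 1 \} \]
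which agrees with $\psi$ on elements of $F$ extends to a chart on $L$ extending $\psi$.
\end{theorem}

\begin{proof}
Extend $\mu$ to $M = G \cap O_L$ by $\mu m = n \cdot \mu (m / n)$ for any integer $n \geq m$. This is independent of $n$, multiplicative, and agrees with $\psi$.

Write elements of $F[x, x^{-1}]$ as $\sum c_i x^i$, where $i$ ranges over $\mathbb Z$ in the first case and over $0 \leq i < q$ in the second. The nonzero terms have distinct values, so one dominates the others. Hence the expression is unique, and the sum is bounded, or infinitesimal, iff every term is. On $B = F[x, x^{-1}] \cap O_L$ define
\[ \rho \Big( \sum c_i x^i \Big) = \sum_{c_i \neq 0} \operatorname{sgn} (c_i) \, \alpha \mu (|c_i| x^i) \]
This extends the given $\rho$ on $O_F$, and is multiplicative on terms. Two bounded terms of the same degree have the form $t$ and $at$ with $a \in O_F$, and
\[ \rho (t + at) = \rho (1 + a) \, \rho t = \rho t + \rho (at) \]
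So $\rho$ is a ring homomorphism on $B$.

If $m \in M$ is infinitesimal then $n \cdot \mu m = \mu (nm) \leq 1$ for every $n$. It follows that $\rho (1 + e) \in U_\Lambda$ for every infinitesimal $e \in B$. By extracting dominant terms, every nonzero element of $L$ can be written
\[ \pm g \, \frac{1 + e}{1 + e'} \]
with $g \in G$ and $e, e' \in B$ infinitesimal. Thus $G U_L = L_{>0}$, and $O_L$ is the localisation of $B$ at the elements $1 + e$. So $\rho$ extends to $O_L$. For an element of $U_L$ the sign is positive and $g$ is invertible in $M$, so its image lies in $U_\Lambda$. Now apply theorem \ref{gluing}.
\end{proof}

\begin{theorem}\label{closure}
Every chart on $F$ extends to $F^{\rc}$.
\end{theorem}

\begin{proof}
By Zorn's lemma, it is enough to find a proper extension inside $F^{\rc}$ whenever $F$ is not real closed.

\paragraph{The value group is not divisible}

Choose a prime $q$ and $c > 0$ whose value is not a $q$th power in $\Gamma_F$. Put $x = c^{1/q}$. By theorem \ref{monomial} and saturation, it suffices to define $\mu$ on finitely many elements $g_1, \ldots, g_r \leq 1$ of $G$, respecting products among them and agreeing with $\psi$.

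Let $H$ be the intersection of $F_{>0}$ with the group generated by the $g_j$. It is free abelian of finite rank, and contains each $g_j^q$. We claim that it has a basis of elements $b_i < 1$ in which all the $g_j^q$ have nonnegative exponents. This is the usual lemma on Perron transforms \cite{zariski}, and we recall a proof.

Start from any basis of elements less than $1$. If $b_i < b_l$, we may replace $b_i$ by $b_i / b_l$. This replaces the exponent $n_l$ of any element by $n_i + n_l$, and so preserves nonnegative exponent vectors. If a given element has exponents of both signs, apply the step to the positions of a largest and a smallest exponent. One of these is replaced by a number strictly between them. So either the range of the exponents shrinks, or it stays the same and fewer exponents are extreme. The process therefore stops, and an element which is at most $1$ then has nonnegative exponents. Treat the $g_j^q$ in turn.

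Now write $g_j^q = \prod_i b_i^{n_{ij}}$. Choose $\beta_i \leq 1$ in $S$ with $\beta_i^q = \psi b_i$, and put $\mu g_j = \prod_i \beta_i^{n_{ij}}$. This respects products. If $g_j \in F$ then $g_j \in H$, so $q$ divides every $n_{ij}$ and $\mu g_j = \psi g_j$.

\paragraph{The value group is divisible}

Choose $\xi \in F^{\rc} \setminus F$ of least degree $d$, with minimal polynomial $f$. Put $L = F(\xi)$. Since the extension is algebraic, $\Gamma_L / \Gamma_F$ is torsion, and so $\Gamma_L = \Gamma_F$. We verify the finite test.

Write the elements of $Z$ as $g_j (\xi)$ with $\deg g_j < d$, and choose an integer $N$ bounding their absolute values. Consider $f'$, the $g_j$, the $N \pm g_j$, and all their derivatives. By minimality of $d$, every root in $F^{\rc}$ of a nonzero polynomial in this list lies in $F$. So there are $l < \xi < r$ in $F$ with no such root strictly between them. After an affine change of variable over $F$, we may assume $l = 0$ and $r = 1$.

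Now $f$ is strictly monotone on $[0,1]$. Scale it so that $f(0) < 0 < f(1)$ and the largest absolute value of a coefficient is $1$. Gauss's lemma for the valuation ring $O_F$ gives
\[ O_F [\xi] \cong O_F [X] / (f) \]
Write $f = f^+ - f^-$ with coefficients in $O_F^+$. Applying the Bolzano property to the images of $f^+$ and $f^-$, we find $s \leq 1$ at which they agree. So $\xi \mapsto \alpha s$ extends $\rho$ to $O_F [\xi]$.

To finish, write each $g = g_j$ in Bernstein form,
\[ g = \sum_{i=0}^n c_i \binom{n}{i} X^i (1 - X)^{n-i} \]
Here $c_0 = g(0)$ and $c_n = g(1)$, and the Bernstein coefficients of $g'$ are $n (c_{i+1} - c_i)$. No derivative of $g$ changes sign on $[0,1]$. By induction on the degree, the $c_i$ are therefore monotone and lie between $g(0)$ and $g(1)$. Since $|g| \leq N$ on $[0,1]$, they belong to $O_F$, and $g(\xi) \in O_F[\xi]$. If $g(\xi) \geq 0$ they are all nonnegative. As $0 \leq \alpha s \leq 1$, the image of $g(\xi)$ is then nonnegative.
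\end{proof}

\begin{theorem}\label{adjoin}
For every chart and every $a \in S$, some extension of the chart has $a$ in its image.
\end{theorem}

\begin{proof}
By theorem \ref{closure} we may assume that $F$ is real closed, so that every cut in $F$ determines an ordering of a simple transcendental extension. Call an element of $S$ \emph{old} if it has the form $\psi c \cdot u$ with $c \in O_F^+$ and $u \in U_S$, and \emph{new} otherwise.

\paragraph{New elements}

Dividing by an integer, assume that $a$ is new and $a \leq 1$. Order $F(x)$ so that $0 < x < 1$ and, for $0 \leq c \leq 1$ in $F$,
\[ c < x \iff \psi c < a \]
Suppose the value of $x$ lies in $\Gamma_F$. Then there are $0 < l < x < r \leq 1$ in $F$ with $r \leq Nl$ for an integer $N$. Hence $\psi l \leq a \leq N \psi l$. The Bolzano property gives $a = \psi l \cdot (1 + Np)$ for some $p$, so $a$ is old, a contradiction. As $\Gamma_F$ is divisible, the value of $x$ has infinite order modulo $\Gamma_F$.

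We use theorem \ref{monomial} and saturation, with the extra condition $\mu x = a$. Take finitely many monomials $c x^n \leq 1$ with $c > 0$. Since $F$ has roots, the nonconstant ones are positive powers of elements $x / r'$ with $r' > x$, or of elements $l' / x$ with $0 < l' < x$. Let $r$ be the least of $1$ and the $r'$, and let $l$ be the greatest of $0$ and the $l'$.

Choose $\beta \leq 1$ with $\psi r \cdot \beta = a$. Since $\psi r \cdot \psi (l/r) = \psi l < a$, we have $\psi (l/r) < \beta$. So we can choose $\gamma \leq 1$ with $\beta \gamma = \psi (l/r)$. For $0 < c \leq 1$ and $n \geq 0$ put
\[ \mu (c (x/r)^n) = \psi c \cdot \beta^n \qquad\qquad \mu (c (l/x)^n) = \psi c \cdot \gamma^n \]
omitting the second clause if $l = 0$. These elements form a monoid containing $x$ and the given monomials. The equation $\beta \gamma = \psi (l/r)$ makes $\mu$ a homomorphism on it, and $\mu x = a$.

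\paragraph{Old elements}

It is enough to treat $a \in U_S$. Put $\lambda = \alpha a$, and choose $n$ with $\lambda \geq 1/n$. We need only find an extension in which $\lambda = \rho t$ for some $t$. For then $\psi (\max (t, 1/n))$ is a unit over $\lambda$, and so equals $a$.

If $\lambda = \rho c$ for some $c \in O_F$, we are done. If $|\lambda - \rho c| = \alpha b$ for some $c \in O_F$ and some new $b$, the previous case applies to $b$. So assume that for every $c \in O_F$ we have
\[ \lambda - \rho c = \rho d_c \cdot w_c \neq 0 \qquad \text{with } 0 < d_c \in O_F \text{ and } |w_c| \in U_\Lambda \]
Order $L = F(t)$ so that $t$ is bounded and $c < t$ iff $\rho c < \lambda$, for $c \in O_F$. For large $N$ we have
\[ \rho d_c / N < |\lambda - \rho c| < N \rho d_c \]
and therefore $d_c / N < |t - c| < N d_c$. Thus $(t - c) / d_c$ is a unit of $O_L$ with the same sign as $w_c$.

Let $Z \subseteq O_L$ be finite. Factor the numerators and denominators of its nonzero elements into constants and factors of the forms $t - c$ and $(t - c)^2 + e^2$, where $e > 0$. Among $0$ and the bounded elements $c$ that occur, let $c_0$ be nearest to $t$. Put $s = (t - c_0) / d_{c_0}$. Extend $\rho$ to the polynomial ring $O_F [s]$ by $\rho s = w_{c_0}$, so that $\rho t = \lambda$.

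Call $P \in O_F [s]$ \emph{good} if $P \in U_L$ and $\rho P \in U_\Lambda$. Each of our factors is a constant times a good element:
\begin{itemize}
\item If $c$ is unbounded then $t - c = -c (1 - t/c)$, and $1 - t/c$ is good.
\item If $c$ is bounded, put
\[ P = \frac{t - c}{d_c} = \frac{c_0 - c}{d_c} + \frac{d_{c_0}}{d_c} s \]
The coefficient of $s$ is bounded by the choice of $c_0$. So is the constant term, because $P$ and $s$ are bounded. We have $\rho d_c \cdot (\rho P - w_c) = 0$ with $\rho d_c \neq 0$. So $\rho P - w_c$ is not invertible, and is therefore infinitesimal. It follows that $P$ or $-P$ is good.
\item If $t - c = bP$ with $P$ good, put $m = \max (|b|, e)$. Then $(t - c)^2 + e^2$ is $m^2$ times the good element $(b/m)^2 P^2 + (e/m)^2$.
\end{itemize}
Extend $\rho$ to the localisation of $O_F [s]$ at the good elements. Every nonzero element of $Z$ has the form $c P / Q$ with $P$ and $Q$ good. Here $c$ is bounded and has the same sign as the element. So the localisation contains $Z$, and nonnegative elements of $Z$ have nonnegative images.

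This verifies the finite test with $t \mapsto \lambda$. Since $Z$ was arbitrary, it also shows that $\Gamma_L = \Gamma_F$. Theorem \ref{gluing} completes the proof.
\end{proof}

\begin{theorem}\label{lift}
Every Bolzano semiring $S_0$ has an elementary extension $S_\omega$ whose bounded part is a quotient of $O_K^+$, for some real closed field $K$. The induced monad morphism $D_K \to D_{S_\omega}$ is surjective.
\end{theorem}

\begin{proof}
Iterate theorems \ref{closure} and \ref{adjoin}, taking unions at limit stages. This extends any chart to a real closed field so that its image contains any given set of at most $\kappa$ elements of $S$.

Starting from the chart on $\Q$, alternate this construction with the L\"owenheim--Skolem theorem. We obtain real closed fields $K_1 \subseteq K_2 \subseteq \cdots$ with compatible charts, and an elementary chain $S_0 \preceq S_1 \preceq \cdots$ inside $\mathbb S$, all of cardinality at most $\kappa$. We arrange that the image of $O_{K_{n+1}}^+$ contains the bounded part of $S_n$ and is contained in $S_{n+1}$. The unions give $K$, $S_\omega$ and the required surjection $\psi$.

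Given $w \in D_{S_\omega} Y$, lift its weights to elements $c_y \in O_K^+$, with sum $c$. Then $\psi c = 1$, so $c \neq 0$. The probability distribution $(c_y / c)_y$ maps to $w$, because $\psi (c_y / c) \cdot \psi c = \psi c_y$.
\end{proof}

\section{The classification}\label{classification}

\begin{theorem}\label{main}
For a reduced effect $T$, the following are equivalent:
\begin{enumerate}
\item Every finite game over $T$ has an equilibrium
\item Every finite game over $T$ with two moves per player has an equilibrium
\item The monad $T$ is isomorphic to $D_S$ for a Bolzano semiring $S$
\item Some elementary extension of the monad $T$ is a quotient of $D_K$ for a real closed field $K$
\item Every positive sentence true in $D_\R$ is true in $T$
\end{enumerate}
When these hold, the order is determined by the monad: $p \leq q$ iff $p = rq$ for some $r \in A$.
\end{theorem}

\begin{proof}
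Clearly (1) implies (2), and (2) implies (3) by theorem \ref{weights}.

The sorts and operations of $D_S$ are defined in $S$ by formulas that do not depend on $S$. So an elementary extension of semirings gives an elementary extension of monads, and (3) implies (4) by theorem \ref{lift}.

For the same reason $D_K$ is elementarily equivalent to $D_\R$. Positive sentences pass to quotients and then to elementary substructures, so (4) implies (5).

Finally, fix sets of moves $Y_1, \ldots, Y_n$. Writing $\iota_E : E \to Y_i$ for the inclusion, consider the sentence
\[ \forall u \, \exists \sigma \; \bigwedge_i \; \bigvee_{\emptyset \neq E \subseteq Y_i} \Big( \big( \exists \tau \in TE . \; \sigma_i = T \iota_E \, \tau \big) \wedge \bigwedge_{y \in E, \; y' \in Y_i} \exists r . \; k_i y' = r \cdot k_i y \Big) \]
Each $k_i y$ is a term in $u$ and $\sigma$, so the sentence is positive. It holds in $D_\R$ by Nash's theorem. Under (5) it holds in $T$, where $rq \leq q$ shows that $\sigma$ is an equilibrium. So (5) implies (1).

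The description of the order follows from theorem \ref{ivt}.
\end{proof}

Condition (5) has consequences that do not mention games. If every two-move game over a reduced effect has an equilibrium, then:
\begin{itemize}
\item Every $\omega \in T (X \times Y)$ factors into a marginal in $TX$ and a conditional $X \to TY$, so Bayesian updating is available
\item Every $k : Y \to TY$ has a stationary state, meaning a solution of $\sigma \bind k = \sigma$
\end{itemize}
More generally, a positive sentence holds in all these effects iff it holds in ordinary probability.

\section{Relationship to probability and possibility}\label{relationship}

We first identify the assumption that separates probability from its quotients. An effect satisfies \emph{independence} if $x < y$ and $p \neq 0$ imply $x +_p z < y +_p z$.

Call a profile an \emph{ex ante equilibrium} if $k_i y \leq \sigma_i \bind k_i$ for all $i$ and $y$. For a total order, this says that no player gains by switching to another strategy. Every equilibrium is an ex ante equilibrium.

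\begin{theorem}\label{independence}
Let $T$ be a reduced, totally ordered effect satisfying independence. Then the following are equivalent: every finite game has an equilibrium; every finite game has an ex ante equilibrium; $T \cong D_K$ for a real closed field $K$. If these hold and $A$ is order-complete, then $T \cong D_\R$.
\end{theorem}

\begin{proof}
The third condition implies the first by theorem \ref{main}, and the first implies the second.

Assume the second. If $x < y$ and $x +_p y = y$, independence gives $p = 0$. So in a two-move game every ex ante equilibrium is an equilibrium, and theorem \ref{weights} gives $T \cong D_S$.

By independence, $\oplus$ and multiplication by a nonzero element are cancellative on $A$. Hence $S$ has cancellative addition and no zero divisors, and is the nonnegative part of the ordered domain $\Lambda$. Let $K$ be its field of fractions. By division, $K$ and $S$ have the same unit interval, so $D_S = D_K$. Clearing denominators and making an affine change of variable, the Bolzano property gives the intermediate value theorem for polynomials over $K$. So $K$ is real closed. If its unit interval is order-complete, then $K \cong \R$.
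\end{proof}

Without independence, ex ante existence still forces a choice between probability and possibility.

\begin{theorem}\label{dichotomy}
Let $T$ be a reduced, totally ordered effect over which every finite game has an ex ante equilibrium. Then either $T$ embeds in $D_S$ for a totally ordered semiring whose addition is $\max$, or $T$ has a quotient $D_K$ with $K$ real closed.
\end{theorem}

\begin{proof}
Take an ex ante equilibrium $(p, q)$ of matching pennies, with outcomes $m$ and $\bar m$ for the two players. The first player's condition gives $q \leq m$ and $\bar q \leq m$, so $\bar m \leq \bar q \leq m$. The second player's gives $m \leq \bar m$. So $m$ is a fair coin, and theorem \ref{embedding} embeds $T$ in some $D_S$.

If $2 = 1$ in $S$, then $x \leq y$ implies $y \leq x + y \leq 2y = y$, so addition is $\max$.

Otherwise the nonnegative dyadic rationals embed in $S$. Indeed, if two had the same image, we could take them to be $0 < a < b$. Then the whole interval $[a^n, b^n]$ would have a single image, and for large $n$ it contains two consecutive powers of $2$.

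Send $s \in S$ to the real infimum of the dyadic rationals above it. Bounding sums and products on both sides by dyadic rationals shows that this is a monotone homomorphism $S \to \R_{\geq 0}$. Let $T'$ be the resulting image of $T$ in $D_\R$, with the usual order. Every game over $T'$ lifts to $T$, and ex ante equilibria map to ex ante equilibria. Now apply theorem \ref{independence} to $T'$.
\end{proof}

Recall that a \emph{t-norm} is a monotone commutative monoid operation $*$ on $[0,1]$ with unit $1$. The distributions over $([0,1], \max, *)$ are the normalised possibility distributions. Our order on their coins is the binary utility order of Giang and Shenoy \cite{gs}.

\begin{theorem}
\begin{enumerate}
\item Every finite game over $D_{([0,1], \max, *)}$ has an equilibrium iff the t-norm $*$ is continuous.
\item Let $T$ be a reduced effect with $A$ finite. Every finite game over $T$ has an equilibrium iff $T \cong D_{(C, \max, \min)}$ for a finite chain $C$ with at least two elements.
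\end{enumerate}
\end{theorem}

\begin{proof}
If $*$ is continuous then polynomials are continuous real functions, so the semiring is Bolzano. Conversely, suppose equilibria exist, and let $x \leq y$. Apply division to the coins with winning weights $x$ and $y$ and losing weight $1$. This gives $x = r * y$ for some $r$. So $r \mapsto r * y$ is a monotone map onto $[0,y]$, and is continuous. A monotone, separately continuous function on the square is continuous.

A finite chain is a quotient of $([0,1], \max, \min)$, and so is Bolzano. Conversely, if $A$ is finite then so is the semiring $S$ of theorem \ref{weights}. The unit $2$ has finite order, and $1 \leq 2 \leq 2^n$ for all $n \geq 1$, so $2 = 1$. Thus addition is $\max$ and $1$ is greatest. Squaring is a monotone surjection of the finite chain $S$, so it is the identity. For $x \leq y$ we then have $x = x^2 \leq xy \leq x$.
\end{proof}

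Finally, the restriction to wins and losses can be lifted for the effects of theorem \ref{main}. A \emph{utility scale} is a totally ordered $T$-algebra $R$ whose operations are monotone. Games with outcomes in $R$, and their equilibria, are defined as before.

\begin{theorem}
Let $T$ be a reduced effect satisfying the conditions of theorem \ref{main}, and let $R$ be a utility scale. Every finite game with outcomes in $R$ has an equilibrium iff, whenever $a \leq b \leq c$ in $R$, there is $p \in A$ with $c +_p a = b$.
\end{theorem}

\begin{proof}
For necessity we may assume $a < c$. Take two players with moves $0$ and $1$. The first receives $c$ if the moves differ, and $a$ otherwise. The second receives $b$ for playing $0$. For playing $1$ she receives $c$ or $a$, according as the first plays $1$ or $0$. Let $p$ be the first player's equilibrium strategy. As in theorem \ref{ivt}, $c +_p a > b$ forces $p = 0$, and $c +_p a < b$ forces $p = 1$. Both are contradictions.

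For sufficiency, let $a$ and $c$ be the least and greatest outcomes of a game. The map $\theta p = c +_p a$ is an algebra homomorphism $A \to R$ whose image contains all the outcomes. It is monotone, since $p = rq$ implies $\theta p = \theta q +_r a \leq \theta q$. Lift the outcomes along $\theta$. Best moves in the lifted game are best moves in the original, so any equilibrium of the lifted game will do.
\end{proof}

For $D_\R$ this is the solvability form of the continuity axiom of expected utility theory, and it includes the known failure of existence for lexicographic utilities \cite{fishburn}. For nondeterministic strategies evaluated by their worst case, $c +_p a$ is always $a$ or $c$. So with that evaluation all games have equilibria iff there are at most two levels of utility.

\section{Future directions}\label{future}

The classification leaves several questions open.

\begin{itemize}
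\item We do not know whether the elementary extension in theorem \ref{main} can always be omitted. There is reason for doubt: a valuation ring with zero divisors need not be a quotient of a valuation domain \cite{fs}.

\item For ex ante equilibria without independence, theorem \ref{dichotomy} gives only a necessary condition. A full classification should also allow partial orders. This would bring in the reader monad, which \cite{hedges} proposes as a source of correlated equilibria, and for which the best move can depend on the shared signal.

\item The games in theorem \ref{ivt} have unboundedly many players. For real probabilities, general games reduce to three-player games \cite{bubelis}. Does existence for three players imply the conditions of theorem \ref{main} for every reduced effect? Which effects have existence for two players?

\item Commutativity is used from the first step, when computations are run in advance. Noncommutative effects such as mutable state are therefore outside our results, and would need a different method.
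\end{itemize}

\end{document}
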